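# Exponential Savings from Local Adaptivity in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-coordinate adaptation on clients can speed up local training, but it can also move the point to which federated training converges. We ask how many communication rounds it can save when the solution must remain exact. We study losses that tolerate per-coordinate merging of models up to a factor $\kappa$. They include all losses with condition number $\kappa$ under a diagonal pre-conditioner, even one that differs across clients and changes along each coordinate. For $M$ arbitrarily heterogeneous clients, dimension $d$ and ordinary condition number $Q$, we give a deterministic algorithm that converges linearly to the true minimizer. It halves the dual gap every $\kappa^2\,\mathrm{polylog}(QMd)$ rounds, uses messages of size $O(d)$, and is given no pre-conditioner. In contrast, every randomized method that adapts only on the server needs $Q^{1/2-O(1/\sqrt\kappa)}$ rounds on this class. For a large enough constant $\kappa$, the separation is exponential.

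## 1 Introduction

Federated learning (FL) trains one model on data held by many clients, and its main cost is the number of communication rounds [1]. In the FedOpt framework [2], adaptive optimizers can run on the server, on the clients, or on both.

Wang, Xu, Garrett, Charles, Liu and Joshi [3] studied adaptivity on the clients. They showed that client-specific pre-conditioners create a bias that does not vanish with the learning rate. They proposed corrections that merge the client models with per-coordinate weights, and observed faster training. Their guarantee for local correction has the same rate as that of non-adaptive clients. It therefore leaves open their motivating question of whether good local geometry yields fewer rounds to the correct solution.

We study the quantitative form of this question: *how many rounds can local adaptivity save without giving up consistency?* Our contributions are as follows.

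1. We introduce **$\kappa$-mergeable** losses, for which the corrected aggregation of [3] is safe for every choice of diagonal weights. The condition concerns one client at a time and requires no fixed pre-conditioner.

2. We show that every federation of such losses can be solved to accuracy $\epsilon$ in $\kappa^2\,\mathrm{polylog}(QMd)\log(1/\epsilon)$ rounds (Theorem 1). The heterogeneity enters only through a logarithm.

3. We show that server-only adaptivity needs almost $\sqrt Q$ rounds on the same class (Theorem 2), so it barely improves on Nesterov's method without pre-conditioning. The bound extends to every exactly consistent, deterministic, stateless client operator (Corollary 1).

**Related Works.** For smooth, strongly convex clients, accelerated gradient descent, dual methods [4] and operator splitting [5] need $O(\sqrt Q\log(1/\epsilon))$ rounds. Arjevani and Shamir [6] proved this optimal under a structural assumption that permits unlimited local computation. Faster rates are known when the client Hessians are similar [7], which we do not assume. The bias of local updates is analyzed in [3, 8, 9], and the disagreement between client pre-conditioners in [10].

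Optimal diagonal pre-conditioning is studied in [11] for linear systems and in [12] for smooth convex functions. Both compete with a single fixed matrix. Relative smoothness [13, 14] allows a geometry that varies with the position, but the reference function must be given.

Several of our ingredients have precedents. Zero-sum linear corrections come from dual decomposition [4]. Multiplicative per-coordinate growth appears in Rprop [15] and in parallel algorithms for positive linear programs [16, 17], which inspired our counting argument. Client-specific penalties are adapted in [18]. The lower bound uses a hidden sequence of offsets in the manner of Nemirovski [19].

## 2 Preliminaries

**The Federated Learning Setup.** We minimize $F=\frac1M\sum_{i=1}^M F_i$ over $\mathbb R^d$. In each round all clients participate, and the server broadcasts the sum of their messages. Local computation is not counted. We write
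$$F^*=\min F,\qquad \Gamma=F^*-\frac1M\sum_i\min F_i .$$
The Bregman divergence of a differentiable convex function $f$ is
$$B_f(z;x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$
It is the excess loss of $z$ after a linear term has been added to $f$ to make $x$ optimal. We abbreviate $B_{F_i}$ to $B_i$.

**Merging View of the Corrections.** Let $\mathcal A_i(x)$ be the locally trained models, $N_i$ the diagonal correction matrices of [3], and $N_s=\sum_iw_iN_i^{-1}$. With server learning rate one, the jointly corrected update of [3] is $\sum_i\Lambda_i\mathcal A_i(x)$, where $\Lambda_i=w_iN_s^{-1}N_i^{-1}$. These weights are diagonal, nonnegative, and sum to $I$.

**Definition 1 (Mergeable Loss).** A differentiable convex function $f$ is *$\kappa$-mergeable* if
$$B_f\Big(\sum_{m=1}^k\Lambda_mz^m;\,x\Big)\le\kappa\sum_{m=1}^kB_f(z^m;x)\tag{1}$$
for all $k$, all points $x,z^1,\dots,z^k$, and all diagonal $\Lambda_m\succeq0$ with $\sum_m\Lambda_m=I$.

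The possible merged points form a box. Its vertices are *crossovers*: points that copy each coordinate from one of the $z^m$. By convexity, it suffices to check (1) for crossovers.

**Proposition 1 (Examples).**

- (a) Every differentiable convex function $\sum_j\phi_j(x_j)$ is $1$-mergeable.
- (b) Let $P(x)=\mathrm{diag}(p_1(x_1),\dots,p_d(x_d))$ with continuous $p_j>0$. If $f\in C^2$ and $I\preceq P(x)^{1/2}\nabla^2f(x)P(x)^{1/2}\preceq\kappa I$ for all $x$, then $f$ is $\kappa$-mergeable.
- (c) Nonnegative combinations of $\kappa$-mergeable functions are $\kappa$-mergeable.

For instance, adding smooth separable penalties of any steepness does not increase $\kappa$, although it can make every fixed pre-conditioner useless. Appendix C gives an example with strong coupling between coordinates.

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex, $L$-smooth and $\kappa$-mergeable. We set $Q=L/\mu$.

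## 3 How to Adapt Corrections on Clients

**Consistency through Zero-Sum Corrections.** Each client holds a vector $y_i$, with $\sum_iy_i=0$ and initially $y_i=0$. Its only local operation is to compute
$$X_i(y)=\arg\min_x\{F_i(x)-\langle y,x\rangle\}$$
and the minimum value $-F_i^*(y)$, where $F_i^*$ denotes the convex conjugate. Put $x_i=X_i(y_i)$. The *dual gap* is
$$\Delta=MF^*+\sum_iF_i^*(y_i)=\min_x\sum_iB_i(x;x_i).\tag{2}$$
Adding a *pull* $\eta=(\eta_i)_i$ with $\sum_i\eta_i=0$ to the corrections changes $\Delta$ by
$$\Phi(\eta)=\sum_i\big[F_i^*(y_i+\eta_i)-F_i^*(y_i)\big].$$

**Challenge: Unknown Scales.** A useful pull has a different magnitude for each client and coordinate. These $Md$ magnitudes cannot be searched independently, because pulling one coordinate moves the others.

**Our Proposal: A Tug-of-War in Every Coordinate.** The server keeps an interval for each coordinate. Clients on the two sides of its middle third are pulled inward. A client that fails to reach the middle third increases its own pull multiplicatively. One side eventually gives way, the interval shrinks, and the pulls are restarted.

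Round $\kappa$ up to an integer and set
$$\ell=\lceil\ln(4QMd)\rceil,\quad q=60\ell,\quad N=576\,\ell q^2,\quad\lambda=\frac1N,\quad\gamma=\frac\lambda\kappa,\quad T=\frac{24\ell}{\gamma}.$$
Let $\omega=1-q\lambda$ and $s_m=(1+\lambda)^m$. Define probabilities $\pi_m=(1-\omega)\omega^m$ for $0\le m<N$, and $\pi_N=\omega^N$. A client responds to a pull with the average
$$v_i=\sum_{m=0}^N\pi_mX_i(y_i+s_m\eta_i).\tag{3}$$
Including slightly stronger pulls lets the client anticipate abrupt changes of curvature.

**Algorithm 1 (one epoch).**

1. Clients compute $x_i$. The server computes $\bar x=\frac1M\sum_ix_i$ and $\rho^2=\sum_i\|x_i-\bar x\|^2$. If $\rho=0$, return $\bar x$. Set $a_j=\bar x_j-\rho$ for each $j$.
2. For phases $p=1,\dots,2\ell$, set $g=\rho(2/3)^p$. The interval of coordinate $j$ is $[a_j,a_j+3g]$.
   - **Restart.** Client $i$ is *low* in coordinate $j$ if $x_{ij}<a_j+g$, and *high* if $x_{ij}>a_j+2g$. Let $n_j^-$ and $n_j^+$ be the sizes of these groups. Call $j$ *contested* if both are positive. In contested coordinates, set $\eta_{ij}=\mu g/(3n_j^-)$ for low clients and $\eta_{ij}=-\mu g/(3n_j^+)$ for high clients. All other entries are zero.
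   - **Adapt, for $T$ rounds.**
     - Each client computes (3). In a contested coordinate, a low client *lags* if $v_{ij}<a_j+g$, and a high client lags if $v_{ij}>a_j+2g$.
     - The server aggregates $\Phi(\eta)$ and the sums $P_j^-$, $P_j^+$ of $|\eta_{ij}|$ over lagging low and lagging high clients. Let $P_j=\min(P_j^-,P_j^+)$.
     - Lagging low clients multiply $\eta_{ij}$ by $1+\gamma P_j/P_j^-$. Lagging high clients multiply it by $1+\gamma P_j/P_j^+$.
     - The low group is *weaker* in this round if $P_j^-\le P_j^+$. Otherwise the high group is weaker.
   - **Shrink.** Replace $a_j$ by $a_j+g$ if no client is low, or if $j$ is contested and the low group was weaker in at least $T/2$ rounds. Otherwise keep $a_j$.
3. Among $0$ and all pulls evaluated in the epoch, choose the $\eta$ with smallest $\Phi(\eta)$. Set $y_i\leftarrow y_i+\eta_i$.

In each round both groups gain total magnitude $\gamma P_j$, so every pull sums to zero. Each client uploads at most $2d+1$ numbers per round, and the server needs only their sums.

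## 4 Effects of Local Adaptivity on Communication

**Theorem 1 (Consistent Convergence in Polylogarithmically Many Rounds).** Under Assumption 1, an epoch takes $O(\kappa\ell^5)$ rounds and multiplies $\Delta$ by at most $1-1/(17280\,\kappa\ell^3)$. Consequently, $F(\bar x)-F^*\le\epsilon$ after
$$O\big(\kappa^2\ell^8\log(2+Q\Gamma/\epsilon)\big)$$
rounds.

**Why Mergeability Helps.** Suppose the best pull of an epoch gains $G$. The proof shows that the responses in each round have total excess loss $O(\ell G)$. It also shows that each client can reach the final intervals of all coordinates by merging $O(\ell^2)$ of its own responses. All clients can therefore nearly agree at a total cost of $O(\kappa\ell^3G)$. By (2), this cost bounds $\Delta$.

**Server-Only Adaptivity Is Exponentially Slower.** Call a method *server-only with batch size $b$* if, in each round, it selects at most $b$ points and learns the local behavior of the losses at those points. This may include values, gradients and any higher derivatives that exist. The server may use arbitrary memory, computation and randomness.

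**Theorem 2 (Lower Bound).** Let $\kappa\ge68$, $r=\sqrt{\kappa/17}$, $Q\ge2^{18}$, $b\ge1$, and
$$n=\Big\lfloor\big(Q/2^{18}\big)^{(1-1/r)^2/2}\Big\rfloor .$$
There is a dimension $d=O(b^2Q^{5/2})$ with the following property. For every server-only method with batch size $b$ and at most $n-1$ rounds, some federation satisfies Assumption 1, $\Gamma=0$ and $F(0)-F^*\le\frac12$, while the output $\hat x$ satisfies
$$\Pr\big[F(\hat x)-F^*\ge\tfrac1{32}\big]\ge\tfrac12 .$$

The exponent is at least $\max\{1/8,\ 1/2-5/\sqrt\kappa\}$. For $\kappa=17\ln^2Q$ the bound is $\Omega(\sqrt Q)$, which matches Nesterov's method. If $M$ and $b$ are polynomial in $Q$, Theorem 1 needs only $\mathrm{polylog}\,Q$ rounds for this accuracy on every federation in the class with $\Gamma\le1$.

The hard federation has identical clients, so it is easy for an exact local solver. The point of Theorem 1 is that the advantage survives arbitrary heterogeneity.

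**Consistency Without State or Side Information.** In the operator view of [3], a client sends one vector $U(F_i,x)$, which depends only on its loss and the broadcast model. Call $U$ *consistent* if $U(F_1,x^*)+U(F_2,x^*)=0$ whenever $F_1,F_2$ satisfy Assumption 1 and $x^*$ minimizes $F_1+F_2$.

**Corollary 1.** Theorem 2 also holds for every server optimizer combined with a deterministic consistent operator $U$, however much local computation $U$ uses.

*Proof.* Fix $f$ and $x$, and let $h(z)=\frac\mu2\|z-x\|^2-\langle\nabla f(x),z\rangle$. Then $x$ minimizes $f+h$, so $U(f,x)=-U(h,x)$. The right side depends only on $x$ and $\nabla f(x)$, so a server-only method can simulate $U$. ∎

This argument is a simple instance of Osband's principle [20]. It shows that an exactly consistent method of this kind needs something more to obtain the saving, such as client state or additional messages.

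## 5 Conclusions

On mergeable losses, per-coordinate adaptation on clients reduces the worst-case number of rounds from polynomial to polylogarithmic in the condition number, with no solution bias.

The result concerns communication complexity. It assumes exact local solves, exact arithmetic and fully participating clients that keep state, and its constants are impractical. It is not a guarantee for local AdaGrad or Adam. The best dependence on $\kappa$ remains open: our bound has $\kappa^2$, while the quadratics of [6] require $\sqrt\kappa$ in the model of that paper.

## A Proof of Proposition 1

For separable $\phi$, the divergence is a sum of nonnegative terms, one per coordinate. Each term of a crossover occurs in one of its parents, which proves (a).

For (b), choose a separable $\phi$ with $\phi_j''=1/p_j$. Then $B_\phi\le B_f\le\kappa B_\phi$, and (a) applies.

Part (c) holds because (1) is linear in $f$. ∎

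## B Proof of Theorem 1

Fix an epoch. The function $\Phi$ is convex and $1/\mu$-smooth, with $\Phi(0)=0$ and $\nabla_i\Phi(\eta)=X_i(y_i+\eta_i)$. By (2), $\Phi\ge-\Delta$ on zero-sum pulls, and
$$\frac{\mu\rho^2}2\le\Delta\le\sum_iB_i(\bar x;x_i)\le\frac{L\rho^2}2.\tag{4}$$
Let $G\in[0,\Delta]$ be the decrease of $\Delta$ in step 3. Every evaluated pull satisfies $\Phi(\eta)\ge-G$.

Fenchel's equality and the smoothness of $\Phi$ give
$$E(\eta):=\sum_iB_i\big(X_i(y_i+\eta_i);x_i\big)=\langle\eta,\nabla\Phi(\eta)\rangle-\Phi(\eta)\le\frac{\|\eta\|^2}{2\mu}.\tag{5}$$
Our potential is
$$\widetilde\Phi(\eta)=\sum_{m=0}^N\pi_m\frac{\Phi(s_m\eta)}{s_m}.$$
Its gradient is the response $v=(v_i)_i$ in (3). We will use that $s_{N+1}<3$, $\omega\ge3/4$ and $\omega^N\le e^{-q}$.

### B.1 Technical Lemmas

**Lemma 1.** For all $y,\zeta$ and all diagonal $0\preceq\Lambda\preceq I$,
$$B_{F_i^*}(y+\Lambda\zeta/\kappa;\,y)\le\tfrac1\kappa B_{F_i^*}(y+\zeta;\,y).$$

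*Proof.* Let $x=X_i(y)$ and $f(w)=B_i(x+w;x)$. The conjugate of $f$ is $f^*(\zeta)=B_{F_i^*}(y+\zeta;y)$. Merging $x+w$ with $x$ gives $f(\Lambda w)\le\kappa f(w)$. Hence
$$f^*(\Lambda\zeta/\kappa)=\sup_w\Big[\tfrac1\kappa\langle\zeta,\Lambda w\rangle-f(w)\Big]\le\tfrac1\kappa\sup_w\big[\langle\zeta,\Lambda w\rangle-f(\Lambda w)\big]\le\tfrac1\kappa f^*(\zeta).\qquad∎$$

**Lemma 2.** Fix $\eta$ with response $v$. Put $Z=\widetilde\Phi(\eta)-\Phi(\eta)$ and $\tau=\omega^NE(s_{N+1}\eta)$. Then $Z\ge0$ and
$$\sum_iB_i(v_i;x_i)\le4qZ+\tau.\tag{6}$$
If $\eta_i'=\eta_i+\gamma\Lambda_i\eta_i$ with diagonal $0\preceq\Lambda_i\preceq I$, then
$$\widetilde\Phi(\eta')\le\widetilde\Phi(\eta)+\langle v,\eta'-\eta\rangle+\gamma\,(6q^2\lambda Z+\tau).\tag{7}$$

*Proof.* Let $h(s)=\Phi(s\eta)/s$. Then $h'(s)=E(s\eta)/s^2$, and $E(s\eta)$ is nondecreasing in $s\ge0$ by convexity. Write $h_m=h(s_m)$ and $E_m=E(s_m\eta)$. Integrating over $[s_m,s_{m+1}]$ gives
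$$\lambda E_m\le s_{m+1}(h_{m+1}-h_m)\le\lambda E_{m+1}.\tag{8}$$
Put $A=\sum_{m<N}\omega^mE_m$. Since $\sum_{m'>m}\pi_{m'}=\omega^{m+1}$ for $m<N$,
$$Z=\sum_{m<N}\omega^{m+1}(h_{m+1}-h_m)\ge\frac{\lambda A}4\ge0 .$$
By convexity, $\sum_iB_i(v_i;x_i)\le\sum_m\pi_mE_m\le q\lambda A+\tau$. This proves (6).

Next, (5) and (8) give
$$B_\Phi(s_{m+1}\eta;s_m\eta)=s_{m+1}(h_{m+1}-h_m)-\lambda E_m\le\lambda(E_{m+1}-E_m).$$
Apply Lemma 1 to each client at $y_i+s_m\eta_i$, with $\zeta=\lambda s_m\eta_i$. This yields
$$B_\Phi(s_m\eta';s_m\eta)\le\gamma(E_{m+1}-E_m).$$
Multiply by $\pi_m/s_m\le\pi_m$ and sum over $m$. Inequality (7) follows, because
$$\begin{aligned}\sum_{m=0}^N\pi_m(E_{m+1}-E_m)&\le(1-\omega)\Big(\frac{A+\omega^NE_N}{\omega}-A\Big)+\omega^N(E_{N+1}-E_N)\\&\le\frac{(1-\omega)^2}{\omega}A+\tau\ \le\ 6q^2\lambda Z+\tau.\qquad∎\end{aligned}$$

**Lemma 3.** In every round of every phase, $\sum_iB_i(v_i;x_i)\le9qG$. Within a phase, each nonzero entry $\eta_{ij}$ is multiplied by the full factor $1+\gamma$ at most $T/4$ times.

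*Proof.* Let $\eta^0,\dots,\eta^T$ be the pulls of the phase, and let $C$ be the number of contested coordinates.

*The initial pull.* Low and high clients are at least $g$ apart, so
$$\sum_i\langle\eta_i^0,x_i\rangle\le-\frac{C\mu g^2}3,\qquad\|\eta^0\|^2\le\frac{2C\mu^2g^2}9 .$$
Smoothness gives $\Phi(s\eta^0)/s\le C\mu g^2(s/9-1/3)$. Taking $s\le3$ shows $\widetilde\Phi(\eta^0)\le0$. Taking $s=1$ shows $G\ge\|\eta^0\|^2/\mu$.

Each entry grows by a factor of at most $e^{\gamma T}=e^{24\ell}$ during the phase. By (5), in every round,
$$\tau\le\tfrac92\,e^{48\ell-q}\,G\le\frac G{48\ell}.$$

*The potential.* In coordinate $j$, a total increment $\gamma P_j^t$ goes to clients whose responses are below $a_j+g$. Its negative goes to clients whose responses are above $a_j+2g$. Therefore
$$\langle v^t,\eta^{t+1}-\eta^t\rangle\le-g\gamma\sum_jP_j^t .$$
We claim that for $0\le t\le T$,
$$\widetilde\Phi(\eta^t)+g\gamma\sum_{t'<t}\sum_jP_j^{t'}\le\frac tTG.\tag{9}$$
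This holds at $t=0$. If it holds at $t<T$, then $Z\le2G$ in that round, since $\Phi(\eta^t)\ge-G$. The last term of (7) is then at most
$$\gamma\Big(12q^2\lambda+\frac1{48\ell}\Big)G=\frac{\gamma G}{24\ell}=\frac GT .$$
This proves (9). The bound $Z\le2G$ and (6) give the first assertion.

*Counting the increases.* We have $\widetilde\Phi(\eta^T)\ge\Phi(\eta^T)\ge-\Delta$. Hence (9) and (4) imply $\gamma\sum_tP_j^t\le L\rho^2/g$. A nonzero entry starts with magnitude at least $\mu g/(3M)$ and ends with magnitude at most $\mu g/3+L\rho^2/g$. Since $g\ge\rho e^{-\ell}$, the ratio is at most
$$M(1+3Qe^{2\ell})\le e^{3\ell}.$$
Magnitudes never decrease, so the number of full increases is at most $3\ell/\ln(1+\gamma)\le6\ell/\gamma=T/4$. ∎

### B.2 Completing the Proof

**Selecting responses.** Consider a contested coordinate in some phase. Say that the low group *concedes* if $a_j$ is increased, and that the high group concedes otherwise. The conceding group was weaker in at least $T/2$ rounds. Whenever one of its members lagged in such a round, that member's pull grew by the full factor $1+\gamma$. By Lemma 3, each member was not lagging in at least $T/4$ rounds.

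Sample $4\ell$ rounds of the phase independently and uniformly. A given conceding pair $(i,j)$ lags in all of them with probability at most $(3/4)^{4\ell}\le1/(4Md)$. So there is a choice of $4\ell$ rounds in which every conceding pair is not lagging at least once. Fix such a choice in each phase. This selection is used only in the analysis.

Let $\mathcal W_i$ consist of $x_i$ and the responses of client $i$ in the selected rounds. There are at most $8\ell^2$ such rounds, so Lemma 3 gives
$$\sum_i\sum_{w\in\mathcal W_i}B_i(w;x_i)\le8\ell^2\cdot9qG=4320\,\ell^3G.\tag{10}$$

**Every client reaches every interval.** We claim that, for every $i,j$ and after every phase, $\mathcal W_i$ contains:

- a point whose $j$-th coordinate is at least the lower end of interval $j$, and
- a point whose $j$-th coordinate is at most its upper end.

Initially $x_i$ has both properties. Suppose the lower end moves to $a_j+g$. A client that is not low can use $x_i$. A low client can use a selected round in which it did not lag. The case in which the upper end moves to $a_j+2g$ is symmetric. This proves the claim.

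**Merging.** By the claim, some per-coordinate merge $\tilde x_i$ of $\mathcal W_i$ lies in the product of the final intervals. By (1) and (10),
$$\sum_iB_i(\tilde x_i;x_i)\le4320\,\kappa\ell^3G .$$
Let $\hat x$ be the center of that product. Then
$$\|\hat x-\tilde x_i\|^2\le d\rho^2(2/3)^{4\ell}\le\frac{\rho^2}{4QM}.$$
A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$, and hence $f(z')\le2f(z)+L\|z'-z\|^2$. Applying this to $B_i(\cdot\,;x_i)$ and using (2) and (4),
$$\Delta\le\sum_iB_i(\hat x;x_i)\le8640\,\kappa\ell^3G+\frac{\mu\rho^2}4\le8640\,\kappa\ell^3G+\frac\Delta2 .$$
Thus $G\ge\Delta/(17280\,\kappa\ell^3)$.

An epoch uses $O(\ell T)=O(\kappa\ell^5)$ rounds. Initially $\Delta=M\Gamma$. Finally, (2) and (4) give $M(F(\bar x)-F^*)\le\sum_iB_i(\bar x;x_i)\le Q\Delta$. The theorem follows. ∎

## C Proof of Theorem 2

All clients hold the same loss $F$. It contains a hidden level $s$ that must rise for the loss to fall. The level is blocked in turn by $n$ secret coordinates, and a query reveals at most the next one. A further term lowers $s$ when too many coordinates are large, which prevents testing them all at once.

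### C.1 The Construction

Let $\alpha=1-1/r$ and $\beta=1/\alpha\in(1,2]$, and set
$$\delta=\frac1{32n},\qquad c=\tfrac14\big(\delta\,n^{-1/(r-1)}\big)^{\beta},\qquad L_0=\frac\delta{4c^2},\qquad d=\Big\lceil\frac{256\,n^3b^2}{c^2}\Big\rceil .$$
Since $4c\le\delta$, we have $L_0\ge L_0c\ge1$.

For a scalar $u\ge0$, write $z=(u+c)^\alpha$. With $\psi(\theta)=\theta^\beta/\beta$, define
$$W(a,u)=\frac{a_+^r}{r\,z^{r-1}}=\max_{\theta\ge0}\big[\theta a-\psi(\theta)z\big].$$
The second form shows that $W$ is jointly convex. It is continuously differentiable, and the maximizer is $p=(a_+/z)^{r-1}$. Its derivatives are
$$\partial_aW=p,\qquad\partial_uW=-\frac{\alpha^2p\,a_+}{u+c}.$$

Choose distinct indices $j_1,\dots,j_n\in[d]$ uniformly at random. For $1\le t\le n$, let
$$\begin{aligned}\Psi_t(x,s,u)={}&\frac{(s-1)^2}2+\frac{\|u\|^2}{2n}+\frac{L_0}2\|x-u\|^2+\frac12\Big(s+\frac{\langle\mathbf 1,u\rangle}{\sqrt{nd}}-1\Big)_+^2\\&+\frac1n\sum_{l=1}^tW\big(s-(l-1)\delta,\,u_{j_l}\big).\end{aligned}$$
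Define
$$f_t(x)=\min_{s\in\mathbb R,\ u\in\mathbb R^d_{\ge0}}\Psi_t(x,s,u),\qquad F=f_n .$$
By strong convexity, the minimizer $(s,u)$ is unique and continuous in $x$.

**Condition number.** The function $F$ is a Moreau envelope of a $1/n$-strongly convex function. It is therefore $L_0$-smooth and $\mu$-strongly convex with $\mu=1/(2n)$. Moreover,
$$\frac{L_0}\mu=\frac1{64c^2}\le2^{18}n^{2\beta^2}\le Q .$$
This also gives $d=O(b^2Q^{5/2})$.

**Function values.** Taking $s=0$ and $u=0$ gives $F(0)\le\frac12$, and clearly $F^*\ge0$. Now take $s=\frac14$, and let $x=u$ equal $\frac14$ on the secret coordinates and zero elsewhere. Each $W$ is then at most $\frac18$, so
$$F^*\le\frac9{32}+\frac1{32}+\frac18=\frac{14}{32}.\tag{11}$$

### C.2 The Loss Is Mergeable

Fix a base point $(a,u)$ of $W$, with associated $z$ and $p$. The divergence of $W$ at $(a',u')$ equals $H(a',z')+K(z')$, where
$$H(a',z')=\max_{\theta\ge0}\big[(\theta-p)a'-(\psi(\theta)-\psi(p))z'\big]\ge0,$$
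$$K(z')=\psi(p)\,z\,\big(1-\alpha+\alpha\xi^\beta-\xi\big),\qquad\xi=z'/z .$$
The bracket in $K$ and its derivative vanish at $\xi=1$. Its second derivative is at least $1/(2r)$ on $(0,2]$. Using convexity for $\xi>2$, we obtain
$$K(z')\ge\frac{\psi(p)z}{4r}\min\big(|\xi-1|,\ |\xi-1|^2\big).\tag{12}$$

**Lemma 4.** If $a''\le a'$, then for all $z',z''>0$,
$$H(a'',z')\le H(a',z')+2H(a'',z'')+8r^2\big(K(z')+K(z'')\big).$$

*Proof.* Let $\theta$ attain $H(a'',z')$. If $\theta\ge p$, then $H(a'',z')\le H(a',z')$.

Otherwise write $\theta=p-h$ with $0<h\le p$. Testing $H(a'',z'')$ at $p-h/2$ gives
$$H(a'',z')-2H(a'',z'')\le\big(\psi(p)-\psi(p-h)\big)z'-2\big(\psi(p)-\psi(p-\tfrac h2)\big)z''.$$
Both $\psi(p)-\psi(p-h)$ and $2(\psi(p)-\psi(p-\frac h2))$ lie in $[0,h\psi'(p)]$. Since $\psi''$ is nonincreasing, the second exceeds the first by at least $\psi''(p)h^2/4$. The right side is therefore at most
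$$\sum_{\xi=z'/z,\ z''/z}z\Big(h\psi'(p)|\xi-1|-\frac{\psi''(p)h^2}8\Big).$$
We bound each summand in two ways: by using $h\le p$, and by maximizing over $h$. Since $p\psi'(p)\le2\psi(p)$ and $\psi'(p)^2/\psi''(p)=r\psi(p)$, each summand is at most
$$2r\,\psi(p)z\min\big(|\xi-1|,\ |\xi-1|^2\big).$$
Now apply (12). ∎

Fix $x$, with minimizer $(s,u)$ in the definition of $F$. At this point $\partial_s\Psi_n=0$ and $\nabla_x\Psi_n=\nabla F(x)$. The vector $\nu=\nabla_u\Psi_n$ satisfies $\nu\ge0$ and $\langle\nu,u\rangle=0$. Consequently,
$$B_F(x';x)=\min_{s',\,u'\ge0}\Big[B_{\Psi_n}\big((x',s',u');(x,s,u)\big)+\langle\nu,u'\rangle\Big].\tag{13}$$
The bracket is a sum of nonnegative terms, one for each term of $\Psi_n$ and one for $\nu$.

Take parents $x^1,\dots,x^k$ with minimizers $(s^m,u^m)$ in (13), numbered so that $s^1$ is smallest. Let $x'$ be a crossover. Form $u'$ by the same crossover of the $u^m$, and take $s'=s^1$. We bound the terms of (13) at this choice.

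- The three quadratic terms and $\langle\nu,u'\rangle$ are each at most the sum of the corresponding terms over the parents.
- The divergence of the squared positive part is at most $(s'-s)^2+\|u'-u\|^2/n$. This is twice the sum of the first two quadratic terms.
- Consider a term $W$ whose coordinate comes from parent $m$. Apply Lemma 4 with $(a',z')$ from parent $m$ and $(a'',z'')$ from parent $1$. Its divergence is at most $1+8r^2$ times the corresponding term of parent $m$, plus $8r^2$ times that of parent $1$.

Summing gives
$$B_F(x';x)\le(16r^2+1)\sum_mB_F(x^m;x).$$
Since $16r^2+1\le\kappa$, the loss $F$ is $\kappa$-mergeable.

### C.3 Each Round Reveals One Coordinate

**Lemma 5.** Let $S(x)=\{j:x_j\ge2c\}$. If the minimizer defining $f_t(x)$ has $s\ge t\delta$, then
$$j_t\in S(x)\qquad\text{and}\qquad|S(x)|\le\frac{4\sqrt{nd}}c .$$

*Proof.* Put $\sigma=(s+\langle\mathbf 1,u\rangle/\sqrt{nd}-1)_+$, and let $p_l$ be the value of $p$ in the $l$-th term $W$. Stationarity in $s$ gives
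$$1-s=\sigma+\frac1n\sum_{l\le t}p_l .$$
Since $s>0$, it follows that $\sigma\le1$, $p_t\le n$ and $\langle\mathbf 1,u\rangle\le2\sqrt{nd}$.

For term $t$ we have $a=s-(t-1)\delta\ge\delta$ and $a/z\le n^{1/(r-1)}$. Hence $z\ge(4c)^\alpha$, that is, $u_{j_t}\ge3c$. Stationarity in this coordinate gives
$$L_0(u_{j_t}-x_{j_t})\le\frac a{u_{j_t}+c}\le n^{1/(r-1)}(4c)^{\alpha-1}=\frac\delta{4c}=L_0c .$$
Thus $x_{j_t}\ge2c$.

For any $j\in S(x)$, optimality gives $\partial_{u_j}\Psi_t\ge0$. Since $\partial_uW\le0$,
$$\Big(L_0+\frac1n\Big)u_j\ge L_0x_j-\frac\sigma{\sqrt{nd}}\ge2L_0c-1\ge L_0c .$$
So $u_j\ge c/2$. The bound on $\langle\mathbf 1,u\rangle$ now bounds $|S(x)|$. ∎

We may assume that the method uses exactly $n-1$ rounds. Fix its random seed. Simulate it by answering the queries of round $t$ with $f_t$, and regard its output as a query in round $n$.

In this simulation, the queries of round $t$ depend only on $j_1,\dots,j_{t-1}$. Given these indices, $j_t$ is uniform on at least $d/2$ coordinates. By Lemma 5, a given query has $s\ge t\delta$ with probability at most $8\sqrt{n/d}/c$. There are at most $nb$ queries. By the choice of $d$, with probability at least $\frac12$ every query of every round $t$ has $s<t\delta$.

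On this event, the same strict inequality holds in a neighborhood of each query, by continuity. There, all terms with $l>t$ vanish at the minimizer defining $f_t$. These terms are nonnegative everywhere, so $F=f_t$ on that neighborhood. The simulation therefore coincides with the true run on $F$.

At the output we have $s<n\delta=\frac1{32}$. Hence
$$F(\hat x)\ge\frac12\Big(\frac{31}{32}\Big)^2>\frac{15}{32},$$
and (11) gives $F(\hat x)-F^*\ge\frac1{32}$. Averaging over the seed shows that, for some fixed choice of $j_1,\dots,j_n$, this happens with probability at least $\frac12$. ∎
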